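# FairSPAN: Multi-Class Fair Classification with an Exact Finite-Sample and Distribution-Free Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold placed at an order statistic has a Beta-distributed acceptance rate, whatever the continuous score distribution. FaiREE uses this fact to certify binary classifiers as fair. With more than two labels, accurate classifiers have several parameters that must be optimized jointly on the calibration data, and existing guarantees pay for this through uniform convergence. We prove that the optimization is free. If one selects the highest-scoring classifier with prescribed label counts, using a canonical solution, then its population rates are *exactly Dirichlet*, for every score, distribution and sample size. When different labels are calibrated on different populations, the law is a product of Dirichlet laws restricted to the attainable region. This gives exact certificates for multi-class Demographic Parity, which are minimax optimal at every sample size, and Beta certificates for multi-class Equality of Opportunity. We also determine which sets of confusion-matrix entries admit such a law.

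## 1 Introduction

Classifiers used in lending, admissions and triage are often required to treat protected groups alike. The requirement concerns the population, but it has to be enforced from a sample. The user therefore needs to know how likely the fitted classifier is to violate it.

For binary labels, Li, Zou and Zhang [1] answer this question exactly. Their algorithm FaiREE thresholds each group's scores at an order statistic, so the true positive rates are independent Beta variables. They mention the multi-class case as an extension but do not develop it. In that case the optimal fair classifiers have the form $\arg\max_l\{f_l(x)+\theta_l\}$ [2, 3]. Each shift $\theta_l$ affects the rates of the other labels, so there is no list of scores to sort. The available analyses [2, 3, 4] use uniform convergence over $\theta$, as does the binary framework of Hou and Zhang [5]. They give upper bounds whose slack depends on the complexity of the family searched.

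In this paper we show that this slack is unnecessary. We define a multi-class order statistic: the unique shift vector with prescribed label counts whose tied observations form a spanning tree on the labels. The resulting algorithm is called FairSPAN. Our results are the following.

- **An exact law** (Theorem 1). With one calibration sample, FairSPAN selects the best of exponentially many labelings, yet its population rates are exactly Dirichlet. With several samples, the law is a product restricted to the attainable region.
- **Fairness certificates without a union bound** (Theorems 2, 4 and 5). They hold for any number of labels and groups. With correct scores, the fitted classifier is Bayes-optimal for the rates it realizes.
- **Exact optimality** (Theorem 3). No procedure returning score-based classifiers can guarantee a closed requirement on the label rates with higher probability, at any sample size.
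- **The limits of the method** (Proposition 2 and Theorem 6). The counts themselves cannot be optimized for free. A set of confusion-matrix entries admits a nondegenerate distribution-free law exactly when the entries lie in distinct columns and one column is left over.

**Additional Related Works.** Wilks [6], Wald [7] and Tukey [8] obtained Beta and Dirichlet laws for regions cut off one at a time. Those constructions do not in general produce arg-max classifiers, whose boundaries must be placed simultaneously. Optimal transport provides distribution-free multivariate *ranks* [9]. The work closest to our one-sample result is that of Ndiaye [10], who conformalizes empirical transport and obtains a polyhedral partition with exact marginal validity. That is a statement about first moments of the cell probabilities, while Theorem 1 gives a joint law.

Our proof draws on two earlier ideas. The tree structure of minimal equilibrium prices is known in assignment markets [11, 12, 13], and [13] bounds the generalization error of such prices. Identifying a law through exchangeability and moments follows Campi and Garatti's analysis of scenario programs [14].

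**Paper Organization.** Section 2 gives definitions. Section 3 presents the algorithm, the main theorem and the application to Demographic Parity. Section 4 treats other fairness notions, and Section 5 gives two consequences outside fairness. Proofs are in the Appendix.

## 2 Preliminary

We observe a feature $X\in\mathcal X$, a group $A\in[G]$ and a label $Y\in\mathcal Y=\{0,\dots,L\}$, with $L\ge1$. A pre-trained score $f(x,a)\in\mathbb R^{L+1}$ is independent of the calibration data. We omit $a$ when working within one group. As in [1], we condition on the sample sizes, so the calibration samples are independent and each is i.i.d.

**Definition 1 (Score-based classifier).** For a shift vector $\theta$, let
$$\Gamma_\theta(x)=\operatorname*{arg\,max}_{l\in\mathcal Y}\{f_l(x)+\theta_l\},\qquad \phi_\theta(x)=\min\Gamma_\theta(x).$$
A label may be removed by setting $\theta_l=-\infty$. Unless stated otherwise, shifts are finite and $\theta_0=0$.

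**Definition 2 (Demographic Parity).** With $m^a_l=\mathbb P(\hat Y=l\mid A=a)$, the violation is
$$DDP=\max_{a,b}\ \mathrm{TV}(m^a,m^b).$$

**Definition 3 (Equality of Opportunity, after [15]).** Label $0$ is the default outcome and labels $1,\dots,L$ are opportunities. The violation is
$$DEOO=\max_{a,b}\max_{l\in[L]}\big|\mathbb P(\hat Y=l\mid Y=l,A=a)-\mathbb P(\hat Y=l\mid Y=l,A=b)\big|.$$

These rates are computed on a fresh individual with the classifier held fixed. They are random because the classifier depends on the calibration data.

**Assumption 1.** Under each population used for calibration, $f_l(X)-f_j(X)$ has no atoms for $l\ne j$.

We assume this throughout. It can always be enforced by adding arbitrarily small independent uniform noise to each score coordinate, at calibration and at prediction, and regarding the noise as part of $X$.

**Additional Notation.** We write $[n]=\{1,\dots,n\}$ and $b^{\uparrow r}=b(b+1)\cdots(b+r-1)$. Vectors are compared coordinatewise. A Dirichlet coordinate with parameter $0$ equals $0$. We put $p_a=\mathbb P(A=a)$ and $\eta_l(x,a)=\mathbb P(Y=l\mid X=x,A=a)$.

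## 3 FairSPAN: An Algorithm with an Exact Law

### 3.1 The general pipeline of FairSPAN

Fix one group. Let $P_1,\dots,P_S$ be distributions on $\mathcal X$, with independent samples of sizes $n_1,\dots,n_S$. Partition $[L]$ into nonempty blocks $B_1,\dots,B_S$, and let $s(l)$ be the index of the block containing $l$. The rates to be controlled are
$$m_l(\theta)=P_{s(l)}(\phi_\theta=l),\qquad l\in[L].$$
Demographic Parity uses one block. Equality of Opportunity uses $L$ singleton blocks, with $P_l$ the law of $X$ given $Y=l$.

A *count vector* consists of integers $\kappa_l\ge1$, $l\in[L]$, such that
$$\kappa_{\bar s}:=n_s+1-\sum_{l\in B_s}\kappa_l\ \ge\ 1\qquad\text{for every }s.$$
Call $\theta$ *feasible* if there are disjoint sets $I_1,\dots,I_L$, where $I_l$ consists of $\kappa_l$ observations from sample $s(l)$, such that $l\in\Gamma_\theta(x)$ for every $x\in I_l$. Such sets are called a *witness*.

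**Definition 4 (Multi-class order statistic).** A vector $\theta$ is *$\kappa$-spanning* if there are distinct observations $z_1,\dots,z_L$, with $z_l$ in sample $s(l)$, and a map $\pi:[L]\to\mathcal Y$, such that:

1. $\Gamma_\theta(z_l)=\{l,\pi(l)\}$, and iterating $\pi$ leads from every $l$ to $0$;
2. every other observation has a single maximizer;
3. for each $l\in[L]$, exactly $\kappa_l-1$ observations of sample $s(l)$ have $\Gamma_\theta=\{l\}$.

For $L=1$, this says that $\theta_1$ is the $\kappa_1$-th smallest value of $f_0-f_1$.

**Proposition 1.**

1. *A $\kappa$-spanning vector is feasible and lies below every feasible vector. In particular, there is at most one. We denote it by $\hat\theta$.*
2. *Almost surely, $\hat\theta$ exists whenever some vector is feasible.*
3. *If $S=1$, then $\hat\theta$ exists almost surely. It is the least optimal dual vector of the problem of maximizing $\sum_i f_{l_i}(x_i)$ over labelings that use each $l\in[L]$ exactly $\kappa_l$ times.*

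For $S=1$, computing $\hat\theta$ therefore takes one assignment problem and one system of difference constraints.

Define a random vector $D=(D_l)_{l\in[L]}$ with independent blocks by
$$\Big((D_l)_{l\in B_s},\ 1-\sum_{l\in B_s}D_l\Big)\sim\mathrm{Dirichlet}\big((\kappa_l)_{l\in B_s},\ \kappa_{\bar s}\big).$$
Define the attainable region by
$$\mathcal M=\{q\in\mathbb R^L:\ \text{for some }\theta,\ q_l<m_l(\theta)\text{ for all }l\in[L]\}.$$
Our main result is the following.

**Theorem 1.** *For every score, all populations, all sample sizes, every count vector and every Borel set $C$,*
$$\mathbb P\big(\hat\theta\text{ exists and }m(\hat\theta)\in C\big)=\mathbb P(D\in C\cap\mathcal M).$$
*If $S=1$, then $m(\hat\theta)$ has exactly the law of $D$.*

Although the shifts are fitted jointly, the score and the populations enter this law only through $\mathcal M$. With one sample they do not enter at all. The algorithm has three steps.

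**Step 1: Candidate Set Construction.** Keep the count vectors, one for each group, for which the corresponding variables $D$ violate the fairness requirement with probability at most $\delta$. This uses only the sample sizes.

**Step 2: Candidate Selection.** Choose one candidate using any information independent of the calibration features, such as the training data.

**Step 3: Fitting.** Compute $\hat\theta$ in each group and return $\phi_{\hat\theta}$. If there is no candidate, or $\hat\theta$ fails to exist in some group, return the constant classifier $0$.

### 3.2 Application to Demographic Parity

#### 3.2.1 Candidate Set Construction

Group $a$ supplies $n_a$ unlabeled observations. Choose nonnegative integers $\kappa^a_0,\dots,\kappa^a_L$ with sum $n_a+1$. Remove the labels with count zero, and let any remaining label play the role of $0$. If only one label remains, always predict it.

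Let $D^a\sim\mathrm{Dirichlet}(\kappa^a)$ independently across groups, and set
$$\Lambda(\kappa)=\mathbb P\Big(\max_{a,b}\mathrm{TV}(D^a,D^b)>\alpha\Big),\qquad \mathcal K=\{\kappa:\Lambda(\kappa)\le\delta\}.$$
The set $\mathcal K$ is nonempty, since it contains the counts of the constant classifiers. Applying Theorem 1 in each group gives the next result.

**Theorem 2.** *The rates $(m^1,\dots,m^G)$ of the output have the law of $(D^1,\dots,D^G)$. In particular,*
$$\mathbb P(DDP>\alpha)=\Lambda(\kappa),$$
*which is at most $\delta$ for $\kappa\in\mathcal K$.*

The theorem certifies any other function of the rates in the same way, including ratios and per-label gaps. The rate of a single label is $\mathrm{Beta}(\kappa^a_l,\,n_a+1-\kappa^a_l)$, exactly as in the binary case, however many other shifts are fitted.

The next theorem shows that the certificate cannot be improved. Its set $C$ may express fairness together with other requirements, such as a minimum share for each label.

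**Theorem 3.** *Fix the sample sizes and a closed set $C$ of rate profiles. Consider any procedure, possibly randomized, that sees the score and the calibration data and returns a score-based classifier in each group. Then*
$$\inf_{f,P}\ \mathbb P\big((m^1,\dots,m^G)\in C\big)\ \le\ \max_\kappa\ \mathbb P\big((D^1,\dots,D^G)\in C\big).$$
*FairSPAN with a maximizing $\kappa$ attains the right side for every $f$ and $P$.*

#### 3.2.2 Candidate Selection

Let $V(q)$ be the best accuracy of a randomized classifier whose label distribution in group $a$ is $q^a$. Let $\hat V$ be an estimate of $V$ that is independent of the calibration features. We choose $\hat\kappa\in\mathcal K$ to maximize $\hat V(q^\kappa)$, where $q^\kappa=(\kappa^a/(n_a+1))_a$. Put $n=\min_a n_a\ge1$ and
$$e=\mathbb E\max_l|f_l-\eta_l|,\qquad \Delta=\sup_q|\hat V(q)-V(q)|,$$
$$\varepsilon=\sqrt{\frac{(L+1)\log2+\log(G/\delta)}{2n}}+\frac{L+1}{2n}.$$

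**Theorem 4.** *Let $\hat\phi$ be the output and $m$ its rate profile.*

1. *The accuracy of $\hat\phi$ lies in $[V(m)-2e,\,V(m)]$. If $f=\eta$, then given $\hat\kappa$, the rates and the accuracy have the joint law of $(D,V(D))$.*
2. *If $\alpha\ge2\varepsilon$, then with probability at least $1-\delta$,*
$$\mathrm{err}(\hat\phi)\ \le\ \inf_{DDP(\phi)\le\alpha}\mathrm{err}(\phi)+2e+2\Delta+3\varepsilon.$$

With correct scores, FairSPAN thus performs exactly like an oracle that knows the population but is handed the random target $D$.

The independence required in Step 2 cannot be dropped, even with two labels. Consider FaiREE's full candidate set for Equality of Opportunity. It consists of all rank pairs whose individual violation probability is at most $\delta$.

**Proposition 2.** *Fix $\alpha,\delta\in(0,1)$, and select from this set the pair with the fewest calibration errors. The supremum of $\mathbb P(DEOO>\alpha)$ over distributions and sample sizes is $1$.*

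Some correction, such as the union bound in [1], is therefore needed to optimize the counts on the calibration data. Theorem 1 shows that none is needed to optimize the classifier given the counts.

## 4 Application to More Fairness Notions

### 4.1 Equality of Opportunity

In group $a$, calibrate label $l\in[L]$ on the $n^{l,a}$ observations with $Y=l$, using a count $\kappa_l^a\in[n^{l,a}]$. Let
$$Q^a_l\sim\mathrm{Beta}(\kappa^a_l,\ n^{l,a}+1-\kappa^a_l)$$
be independent, and let $\mathcal M_a$ be the attainable region of group $a$.

**Theorem 5.**

1. *FairSPAN avoids the constant fallback with probability $\mathbb P(Q^a\in\mathcal M_a\text{ for all }a)$, and*
$$\mathbb P(DEOO>\alpha)=\mathbb P\Big(\max_{l,a,b}|Q_l^a-Q_l^b|>\alpha,\ Q^a\in\mathcal M_a\ \forall a\Big)\le\mathbb P\Big(\max_{l,a,b}|Q_l^a-Q_l^b|>\alpha\Big).$$
2. *If $\eta>0$ and $f=\log\eta$, every output other than the fallback has the least error among all classifiers with the same true positive rates for labels $1,\dots,L$ in each group.*

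For $L=1$ and $G=2$, part 1 is the continuous case of Proposition 1 of [1]. For $L\ge2$ the labels compete for the same individuals, yet the certificate still uses independent Beta variables.

Here $\hat\theta$ can be obtained by repeated sorting. Let $\Phi_l(\theta)$ be the $\kappa_l$-th smallest value of $\max_{j\ne l}(f_j+\theta_j)-f_l$ in sample $l$. Feasibility means $\theta_l\ge\Phi_l(\theta)$ for all $l\in[L]$. The map $\Phi$ is monotone and continuous. Its iterates from $\theta_1=\dots=\theta_L=-\infty$ therefore increase to the least feasible vector if there is one, and are unbounded otherwise.

### 4.2 On comparing different fairness constraints

Fix a group. Let $P_y$ be the law of $X$ given $Y=y$, and let $M_{y,l}=P_y(\hat Y=l)$ be the confusion matrix. A procedure receives samples of fixed sizes from $P_0,\dots,P_L$ and either returns a classifier, possibly randomized, or declines.

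Call the procedure *pivotal* on a nonempty set $\mathcal J$ of entries if a single probability measure $\Pi$ satisfies
$$\mathbb P\big(\text{a classifier is returned and }M_{\mathcal J}\in C\big)\le\Pi(C)$$
for all populations and all Borel sets $C$.

**Theorem 6.** *Exactly one of the following holds.*

1. *The entries of $\mathcal J$ lie in distinct columns and some column is unused. Then FairSPAN, declining when $\hat\theta$ does not exist, is pivotal on $\mathcal J$ with the law in Theorem 1.*
2. *The set $\mathcal J$ contains two entries $(y,l),(y',l)$ in one column, or an entry $(y_l,l)$ in every column. Then, under every distribution, a pivotal procedure almost surely returns only classifiers satisfying, respectively,*
$$M_{y,l}=M_{y',l}\qquad\text{or}\qquad\sum_l M_{y_l,l}=1.$$

The identities in case 2 are those satisfied by classifiers that ignore $X$. Table 1 collects the consequences.

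*Table 1: Distribution-free laws for the rates within one group.*

| Notion | Rates | Law |
|---|---|---|
| Demographic Parity | all label frequencies | Dirichlet |
| Predictive Equality | row $0$ of $M$ | Dirichlet |
| Equality of Opportunity | $M_{l,l}$ for $l\ge1$ | independent Betas, restricted to $\mathcal M$ |
| Parity of all true positive rates | the whole diagonal | only at chance-level balanced accuracy |
| Equalized Odds | all of $M$ | only if $\hat Y$ is independent of $Y$ |

The last two rows exclude useful pivots. They do not exclude high-probability guarantees obtained by other means.

## 5 Two Consequences Outside Fairness

The first consequence is a multivariate version of the uniform law of spacings. Take $S=1$, $L=n$, $f_l(x)=\langle x,u_l\rangle$ and all counts equal to $1$ in Theorem 1.

**Corollary 1.** *Let $u_0,\dots,u_n\in\mathbb R^d$ be distinct, and let $P$ give zero mass to hyperplanes. For $n$ observations from $P$, the probabilities of the $n+1$ polyhedral cells of $\phi_{\hat\theta}$ are uniformly distributed on the simplex. The union of any $j\in[n]$ cells with indices fixed in advance has probability content $\mathrm{Beta}(j,n+1-j)$.*

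The map $x\mapsto u_{\phi_{\hat\theta}(x)}$ is almost everywhere the gradient of a convex function. Taking the $j$ most central points $u_l$ gives an optimal-transport quantile region to which Wilks's tolerance formula applies exactly, without sample splitting.

The second consequence extends the umbrella algorithm of Tong, Feng and Li [16] to the multi-class Neyman–Pearson problem [17].

**Corollary 2.** *Use singleton blocks, and choose counts with $\prod_{l\in[L]}\mathbb P(D_l\ge1-\alpha_l)\ge1-\delta$. The probability that $\hat\theta$ exists and $P_l(\phi_{\hat\theta}\ne l)>\alpha_l$ for some $l\in[L]$ is at most $\delta$.*

## 6 Conclusion and discussion

The Beta law behind FaiREE is the one-dimensional case of an exact law for jointly optimized classifiers. Given the counts, this optimization needs no correction, and for Demographic Parity the resulting certificate is exactly minimax.

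Three limitations remain. The classifier uses the group at prediction time. The counts must be chosen independently of the calibration features. With several samples, we have not shown that $\hat\theta$ can be computed in time polynomial in $L$.

## A Appendix

### A.1 Proof of Proposition 1

**Part 1.** Let $\theta'$ be $\kappa$-spanning. It is feasible: let $I_l$ consist of $z_l$ and the $\kappa_l-1$ observations in condition 3.

Let $\theta$ be feasible, with witness $(I_l)$. Suppose that $d=\theta'-\theta$ has a positive coordinate, and let $T$ be the set of labels at which $d$ is largest. Then $0\notin T$. Whenever $\Gamma_\theta(x)$ meets $T$, we have
$$\Gamma_{\theta'}(x)=\Gamma_\theta(x)\cap T.$$
Call an observation $x$ of sample $s$ *captured* if $\Gamma_{\theta'}(x)$ is contained in $T$ and meets $B_s$. Every member of $I_l$ with $l\in T$ is captured. So there are at least $\sum_{l\in T}\kappa_l$ captured observations.

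Now count them using Definition 4 for $\theta'$. Exactly $\sum_{l\in T}(\kappa_l-1)$ captured observations have a single maximizer. The others are points $z_l$ with $l\in T$ and $\pi(l)\in T$. There are at most $|T|-1$ of these, because iterating $\pi$ must leave $T$. The total is at most $\sum_{l\in T}\kappa_l-1$, a contradiction. Hence $\theta'\le\theta$.

**Part 2.** Join each observation $x$ to the labels in $\Gamma_\theta(x)$. A cycle in this bipartite graph, through distinct observations $x_1,\dots,x_r$ and distinct labels $l_1,\dots,l_r$ with $l_0:=l_r$, implies
$$\sum_{i=1}^r\big(f_{l_i}(x_i)-f_{l_{i-1}}(x_i)\big)=0,$$
since the shifts cancel. The summands are independent and have no atoms, so this event has probability zero. There are finitely many possible cycles. Thus, almost surely, the graph is a forest for every $\theta$. Counting its edges gives
$$\sum_x\big(|\Gamma_\theta(x)|-1\big)\le L.\tag{1}$$

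The feasible set is a finite union of closed polyhedra, and on it $\theta_l\ge\min_x(f_0(x)-f_l(x))$. If it is nonempty, it therefore contains a minimizer $\theta$ of $\sum_l\theta_l$.

Take any witness for this $\theta$. Draw an arc $l\to j$, for $j\ne l$, if some $x\in I_l$ has $j\in\Gamma_\theta(x)$. We claim that every $l\in[L]$ has a directed path to $0$. Otherwise, let $T\ne\emptyset$ be the set of labels in $[L]$ without one. For $l\in T$ and $x\in I_l$ we have $\Gamma_\theta(x)\subseteq T$. Lowering all shifts in $T$ by the same small amount keeps $l$ a maximizer at these points. It also keeps $l$ a maximizer on $I_l$ for $l\notin T$. This contradicts minimality and proves the claim.

Let $\pi(l)$ be the next vertex on a shortest path from $l$ to $0$, and choose $z_l\in I_l$ with $\pi(l)\in\Gamma_\theta(z_l)$. These are $L$ distinct observations with at least two maximizers each. By (1), each has exactly two, and no other observation has a tie. Conditions 1 and 2 follow.

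The other $\kappa_l-1$ members of $I_l$ have $\Gamma_\theta=\{l\}$. Suppose a further observation of sample $s(l)$ had $\Gamma_\theta=\{l\}$. It belongs to no $I_j$, so substituting it for $z_l$ gives another witness. That witness has no arc leaving $l$, contrary to the claim. Condition 3 follows.

**Part 3.** The assignment problem is a transportation problem, so it has an integral optimum. Its dual constraints can be written $v_i\ge f_l(x_i)+\theta_l$, normalized by $\theta_0=0$. By complementary slackness, an admissible labeling and a vector $\theta$ are both optimal exactly when each $x_i$ receives a label in $\Gamma_\theta(x_i)$.

Every optimal dual vector is therefore feasible, and $\hat\theta$ exists almost surely by part 2. Give $z_l$ the label $l$, and give every other observation its unique maximizer under $\hat\theta$. This labeling is admissible, so $\hat\theta$ is dual optimal. It is the least such vector by part 1. ∎

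### A.2 Proof of Theorem 1

**Cells.** For a given $\theta$, population $s$ has a cell $\{x:\Gamma_\theta(x)=\{l\}\}$ for each $l\in B_s$. It has one more cell, indexed by $\bar s$, consisting of the points whose unique maximizer lies outside $B_s$. Let $m_c(\theta)$ be the probability of cell $c$ under its own population. By Assumption 1, this agrees with the earlier definition of $m_l$, and the cell probabilities of each population sum to $1$. We extend $D$ to the indices $\bar s$ in the same way.

Regard $\kappa=(\kappa_c)$ as a vector of positive integers indexed by all cells. It determines the sample sizes. At a $\kappa$-spanning vector, every cell $c$ contains exactly $\kappa_c-1$ observations of its own sample. For $c=\bar s$, this holds because
$$n_s-|B_s|-\sum_{l\in B_s}(\kappa_l-1)=\kappa_{\bar s}-1.$$

The vector $\hat\theta$ is measurable, since it solves one of finitely many linear systems. Let $\nu_\kappa$ be the law of $m(\hat\theta)$ on the event that $\hat\theta$ exists. Let $w(\kappa)\le1$ be its total mass.

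**Lemma 1.** *For every vector $r=(r_c)$ of nonnegative integers,*
$$\int\prod_c q_c^{r_c}\,\nu_\kappa(dq)=w(\kappa+r)\ \mathbb E\prod_c D_c^{r_c}.\tag{2}$$

*Proof.* For each cell $c$, draw $r_c$ fresh observations from its population and earmark them for $c$. Let $R_s$ be the total number added to sample $s$. Consider two events.

- $E_1$: the original data have a $\kappa$-spanning vector, and under it each fresh observation lies in its earmarked cell.
- $E_2$: the enlarged data have a $(\kappa+r)$-spanning vector, and under it each fresh observation lies in its earmarked cell.

An observation lying in a cell has a single maximizer. Adding or deleting it changes that cell's count by one and leaves the tied observations unchanged. Hence $E_1=E_2$, with the same spanning vector.

Conditioning on the original data shows that $\mathbb P(E_1)$ is the left side of (2).

By Proposition 1(1), the spanning vector of the enlarged data is unique. Its existence and its value are therefore unchanged by permutations within each sample. When it exists, cell $c$ holds $\kappa_c+r_c-1$ observations. By exchangeability, the fresh positions of sample $s$ form an ordered draw without replacement from its $n_s+R_s$ observations. Thus
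$$\mathbb P(E_2)=w(\kappa+r)\,\frac{\prod_c\kappa_c^{\uparrow r_c}}{\prod_s(n_s+1)^{\uparrow R_s}}.$$
The fraction is the Dirichlet moment $\mathbb E\prod_cD_c^{r_c}$. ∎

**From moments to the law.** Given cell probabilities $q$, let $N_R^q$ record the cell counts in the first $R$ terms of independent i.i.d. categorical sequences, one for each population. Let $g\ge0$ be continuous on the product of simplices. Multiply (2) by $g(r/R)$ and by the multinomial coefficients, and sum over all $r$ with $R_1=\dots=R_S=R$. This gives
$$\int\mathbb E\,g(N_R^q/R)\,\nu_\kappa(dq)=\mathbb E\big[g(N_R^D/R)\,w(\kappa+N_R^D)\big].\tag{3}$$
As $R\to\infty$, the left side tends to $\int g\,d\nu_\kappa$, and $N_R^D/R\to D$ almost surely.

Suppose that count vectors $r^{(R)}$ of this form satisfy $r^{(R)}/R\to q\in\mathcal M$. Choose $\theta$ with $m_l(\theta)>q_l$ for all $l\in[L]$. By the law of large numbers, this fixed $\theta$ is feasible for $\kappa+r^{(R)}$ with probability tending to $1$. Proposition 1(2) then gives $w(\kappa+r^{(R)})\to1$.

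Using this with Fatou's lemma for the lower bound, and $w\le1$ for the upper bound, (3) yields
$$\mathbb E\big[g(D)\mathbf 1\{D\in\mathcal M\}\big]\ \le\ \int g\,d\nu_\kappa\ \le\ \mathbb E\,g(D).$$
Since $g$ is arbitrary,
$$\mathbb P(D\in C\cap\mathcal M)\le\nu_\kappa(C)\le\mathbb P(D\in C)\qquad\text{for all Borel }C.\tag{4}$$
In particular, $\nu_\kappa$ agrees with the law of $D$ on the open set $\mathcal M$.

It remains to show that $\nu_\kappa$ has no other mass. Every $m(\theta)$ lies in the closure $\overline{\mathcal M}$. If $q\in\overline{\mathcal M}$ and $t>0$, then $q-t(1,\dots,1)\in\mathcal M$. So every line in the direction $(1,\dots,1)$ meets $\overline{\mathcal M}\setminus\mathcal M$ at most once, and this set is Lebesgue-null. Since $D$ has a density on $\mathbb R^L$, (4) shows that the set is also $\nu_\kappa$-null. This proves the formula.

If $S=1$, then $w(\kappa)=1$ by Proposition 1(3). The upper bound in (4) then compares two probability measures, so they are equal. ∎

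### A.3 Proof of Theorem 3

We use Ramsey's theorem to make the procedure nearly order-invariant, a device from [18]. Take $\mathcal X=\mathbb R$, $f_l(x)=lx$ and $Y\equiv0$. Every score-based classifier is then nondecreasing. In this proof, $n=\sum_an_a$. Fix $\gamma>0$.

Given positive integers $e_1<\dots<e_n$, run the procedure on the following input. The first $n_1$ integers go to group $1$, the next $n_2$ to group $2$, and so on. Each sample is shuffled, and independent $U(0,1)$ noise is added to each point. Call the outputs $\phi^1,\dots,\phi^G$.

For positive integers $y_0<e_1<y_1<\dots<e_n<y_n$, consider the law of the array
$$Z=(\phi^a(y_i))_{a\in[G],\,0\le i\le n}.$$
Partition the set of possible laws into finitely many classes of total variation diameter at most $\gamma$. This colors the $(2n+1)$-subsets of $\mathbb N$. By Ramsey's theorem there is an infinite set $H$ on which the color is constant. Fix a law $\Pi$ in that color class.

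Split the first $GN$ elements of $H$ into consecutive blocks $H_1,\dots,H_G$ of size $N$. In group $a$, let $X$ be a uniform element of $H_a$ plus $U(0,1)$ noise. Assumption 1 holds. With probability tending to $1$ as $N\to\infty$, the integer parts of the observations are distinct and cut $\bigcup_aH_a$ into $n+1$ nonempty gaps. Condition on such a set of integer parts. The input then has the distribution described above.

Let $Z^-$ and $Z^+$ be the arrays obtained by taking each $y_i$ to be the least, respectively the greatest, element of gap $i$. Monotonicity gives $Z^-\le Z^+$, and their laws are within $\gamma$ of each other. Hence
$$\mathbb P(Z^-\ne Z^+)\le\mathbb E\sum_{a,i}(Z^+_{a,i}-Z^-_{a,i})\le\gamma LG(n+1).$$
With failure probability at most $\gamma$, we can also couple $Z^-$ to equal an array $Z^*\sim\Pi$ that is independent of the integer parts.

Sample $a$ cuts $H_a$ into $n_a+1$ spacings, each contained in one gap. On the event $Z^-=Z^+=Z^*$, the rate $m_l^a$ is within $O(n/N)$ of the total relative size of the spacings to which $Z^*$ assigns label $l$ in group $a$.

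As $N\to\infty$, the relative spacings converge in law to independent uniform points of the simplices. For each fixed value of $Z^*$, their sums therefore converge to independent $\mathrm{Dirichlet}(\kappa^a)$ vectors, where $\kappa_l^a$ counts the spacings labeled $l$. Since $C$ is closed, the portmanteau theorem gives
$$\limsup_{N\to\infty}\mathbb P(m\in C)\le\max_\kappa\mathbb P(D\in C)+\gamma+\gamma LG(n+1).$$
Let $\gamma\downarrow0$. Attainment follows from Theorem 2. ∎

### A.4 Proof of Theorem 4

**Part 1.** The upper bound is the definition of $V$. Let $\psi$ be any randomized classifier with the same rates as $\hat\phi$. It almost surely uses no removed label. In each group,
$$f_\psi+\hat\theta_\psi\le f_{\hat\phi}+\hat\theta_{\hat\phi}.$$
The shift terms have equal expectations, so $\mathbb Ef_\psi\le\mathbb Ef_{\hat\phi}$. Replacing $f$ by $\eta$ changes each side by at most $e$, and $\mathbb E\eta_\psi$ is the accuracy of $\psi$. This proves the lower bound. The statement for $f=\eta$ follows from Theorem 2.

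**Part 2.** Let $U_{(j)}$ be the $j$-th order statistic of $N$ uniform variables. Since $(j-1)/N\le j/(N+1)$, Hoeffding's inequality gives
$$\mathbb P\Big(U_{(j)}>\frac j{N+1}+t\Big)\le e^{-2Nt^2}.$$
Every nonconstant partial sum of $D^a$ has the law of such an order statistic, with $N=n_a$. Let $t$ be the square-root term in $\varepsilon$. A union bound over groups and subsets of labels shows that, for every $\kappa$,
$$\mathbb P\Big(\max_a\mathrm{TV}\big(D^a,\kappa^a/(n_a+1)\big)>t\Big)\le G\,2^{L+1}e^{-2nt^2}=\delta.\tag{5}$$

Relabeling predictions through a maximal coupling shows that
$$|V(q)-V(q')|\le\max_a\mathrm{TV}(q^a,q'^a).$$

Let $q_*$ be the profile of any classifier with $DDP\le\alpha$. Put $\gamma=2\varepsilon/\alpha\le1$ and $q^a=(1-\gamma)q_*^a+\gamma q_*^1$. The vectors $q^a$ are pairwise within $\alpha-2\varepsilon$, and $\mathrm{TV}(q^a,q_*^a)\le2\varepsilon$.

Round each $(n_a+1)q^a$ to an integer vector with the same sum, changing each coordinate by at most $1$, and call the result $\kappa^\circ$. This moves each $q^a$ by at most $(L+1)/(2n)$ in total variation. By (5), $\kappa^\circ\in\mathcal K$. Hence
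$$V(q^{\hat\kappa})\ge V(q^{\kappa^\circ})-2\Delta\ge V(q_*)-2\varepsilon-\frac{L+1}{2n}-2\Delta.$$

Conditionally on $\hat\kappa$, Theorem 2 and (5) give $V(m)\ge V(q^{\hat\kappa})-t$ with probability at least $1-\delta$. Combine this with part 1 and take the supremum over $q_*$. ∎

### A.5 Proof of Proposition 2

We name the groups $0$ and $1$, as in [1]. Let the scalar score be uniform on $(0,1)$ for the positives of both groups and for the negatives of group $0$. Let it equal $0$ for the negatives of group $1$. Take $n$ positives in group $0$, $N$ positives in group $1$, and $N$ negatives in each group.

The pair $(k,j)$ accepts scores above the order statistics $U_{(k)}$ and $U'_{(j)}$ of the two positive samples. Its signed gap in true positive rates is $U_{(k)}-U'_{(j)}$. Its number of calibration errors is
$$k+j+\#\{\text{negatives of group }0\text{ above }U_{(k)}\}.$$
For fixed $n$ and $N\to\infty$, the Glivenko–Cantelli theorem shows that this number divided by $N$ equals $1-(U_{(k)}-U'_{(j)})+o(1)$, uniformly in $(k,j)$. So the selected pair maximizes the signed gap over the candidate set, up to $o(1)$. It suffices to show that some candidate is likely to have a gap above $\alpha$.

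Let $\sigma_r$ be the partial sums of i.i.d. standard exponential variables, and let $c_r$ be the $\delta/2$ quantile of $\sigma_r$. The event that $\sigma_r<c_r$ infinitely often has probability at least $\delta/2$. By the Hewitt–Savage law, it has probability $1$. Given $\gamma>0$, choose $R$ with
$$\mathbb P(\sigma_r<c_r\text{ for some }r\le R)>1-\gamma.$$

The vector $\big(n(1-U_{(n+1-r)})\big)_{r\le R}$ converges in law to $(\sigma_r)_{r\le R}$. Put $v_r=1-\alpha-c_r/n$. For large $n$, every $v_r$ with $r\le R$ lies in $(0,1)$, and
$$\mathbb P(|U_{(n+1-r)}-v_r|>\alpha)<\delta\quad\text{for all }r\le R,$$
$$\mathbb P\Big(\max_{r\le R}\,(U_{(n+1-r)}-v_r)>\alpha\Big)>1-\gamma.$$
Fix such an $n$. Since $U'_{(\lceil Nv_r\rceil)}\to v_r$, all the pairs $(n+1-r,\lceil Nv_r\rceil)$ are candidates for large $N$. The lower limit of the violation probability, as $N\to\infty$, is therefore at least $1-\gamma$. ∎

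### A.6 Proof of Theorem 5

For part 1, apply Theorem 1 with singleton blocks in each group. The groups are independent, and the fallback has $DEOO=0$.

For part 2, note that $\phi_\theta$ maximizes $e^{\theta_l}\eta_l(x,a)$ pointwise. It therefore maximizes
$$\sum_{l=0}^Le^{\theta_l}\,\mathbb P(\hat Y=Y=l\mid A=a)$$
over all classifiers. Among classifiers with the same true positive rates for $l\ge1$, only the term $l=0$ varies. So $\phi_\theta$ maximizes that term, and hence the accuracy, in every group. ∎

### A.7 Proof of Theorem 6

The two conditions on $\mathcal J$ are complementary. In case 1, merge the unused columns into the root label, group the used columns into blocks according to their rows, and apply Theorem 1.

In case 2, let $h=M_{y,l}-M_{y',l}$ or $h=\sum_lM_{y_l,l}-1$, as appropriate. For a fixed classifier $\phi$, the value $h(\phi;P)$ is affine in $P=(P_0,\dots,P_L)$. It vanishes when all the populations coincide, and $|h|\le L$.

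Suppose that, under some $P$, the procedure returns a classifier with $h(\phi;P)\ne0$ with probability $c>0$. Let $\bar P$ be the average of the $P_y$. For $t\in(0,1)$, put
$$P_y^t=(1-t)\bar P+tP_y.$$
These mixtures satisfy Assumption 1. Moreover, $h(\phi;P^t)=t\,h(\phi;P)$ and $P_y^t\ge P_y/(L+1)$.

Let $n$ be the total sample size. Under $P^t$, the procedure returns a classifier with $0<|h(\phi;P^t)|\le tL$ with probability at least $c(L+1)^{-n}$. If it is pivotal, then
$$\Pi(0<|h|\le tL)\ge c(L+1)^{-n}\qquad\text{for all }t\in(0,1).$$
These sets decrease to the empty set as $t\downarrow0$, a contradiction. ∎
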